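# A Short Proof of the Reduction to Large Demands for Unsplittable Facility Location with Uniform Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric Unsplittable Capacitated Facility Location Problem (UCFLP) with uniform hard capacities. An $(\alpha,\beta)$-approximation may pay $\alpha$ times the optimum and load a facility to $\beta$ times its capacity. Behsaz, Salavatipour and Svitkina (Algorithmica 75:53–83, 2016) proved that an $(\alpha,\beta)$-approximation for instances whose demands all exceed an $\epsilon$ fraction of the capacity yields an $(O((1+\epsilon)\alpha),\max\{\beta,1+\epsilon\})$-approximation for arbitrary demands. Their proof uses a minimum cut argument, an approximation algorithm for non-uniform capacities, and a rounding theorem for generalized assignment. We give a short proof that needs neither the cut argument nor non-uniform capacities, and that assumes only textbook facts about flows. The constants also improve. In particular, their factors $(9,3/2)$ and $(29.315,4/3)$ for the UCFLP become $(8.875,3/2)$ and $(19,4/3)$.

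**Keywords** Approximation algorithms · Capacitated facility location · Unsplittable demands · Local search

## 1 Introduction

An instance of the Unsplittable Capacitated Facility Location Problem (UCFLP) with uniform capacities consists of facilities $F$, clients $C$, and a metric $c$ on $F\cup C$. Facility $i$ has an opening cost $f_i\ge 0$. All facilities have the same capacity, which we scale to 1, and client $j$ has a demand $d_j\in(0,1]$. We must choose an assignment $\phi:C\to F$ under which the *load* $\ell_i(\phi)=\sum_{j:\phi(j)=i}d_j$ of every facility is at most 1. The objective is to minimize the opening costs of the facilities used plus $\sum_j d_jc_{\phi(j)j}$. In the *splittable* version, a demand may be divided among several open facilities.

Deciding feasibility already contains bin packing, so one looks for bicriteria guarantees. On a feasible instance, an *$(\alpha,\beta)$-approximation* algorithm returns an assignment with loads at most $\beta$ and cost at most $\alpha$ times the optimum, where $\alpha,\beta\ge1$. As in [7], the opening cost of an overloaded facility is multiplied by its load.

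Shmoys, Tardos and Aardal [17] obtained a $(9,4)$-approximation, and Korupolu, Plaxton and Rajaraman [14] an $(O(1),2)$-approximation. Bateni and Hajiaghayi [6] reduced the violation to $1+\epsilon$ with a logarithmic cost ratio. Behsaz, Salavatipour and Svitkina [7] were the first to combine a constant ratio with a violation below 2. Their main theorem reduces the UCFLP to instances without small demands. The purpose of this paper is to give a simpler proof of that theorem.

### 1.1 Related Work

For the splittable problem with uniform capacities, Korupolu et al. [14] showed that local search with single additions, deletions and swaps has ratio $8+\delta$ for any fixed $\delta>0$. Chudak and Williamson [8] simplified the analysis and obtained $6+\delta$. They divide the facilities to be closed into heavy and light ones, and use the integrality of a transshipment polyhedron. Aggarwal et al. [2] proved by a finer analysis that the locality gap is exactly 3.

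For non-uniform capacities, local search algorithms use moves involving many facilities. This line of work runs from Pál, Tardos and Wexler [15], through Zhang, Chen and Ye [18], whose analysis borrows from machine scheduling, to the $(5+\delta)$-approximation of Bansal, Garg and Gupta [5]. Recent papers treat outliers [9] and equal opening costs [10]. Constant factors can also be obtained from a strengthened linear program [4, 13]. For uniform capacities, the natural linear program gives ratio $O(1/\epsilon)$ with violation $1+\epsilon$ [12]. This is too weak here, since we need an absolute constant and must save the whole violation for a final rounding step.

### 1.2 Our Results

**Definition 1** ([7]) The RUCFLP($\epsilon$) is the UCFLP restricted to instances in which $d_j>\epsilon$ for every client $j$.

**Theorem 1** *Let $\epsilon>0$, and let $\mathcal A$ be an $(\alpha,\beta)$-approximation algorithm for the RUCFLP($\epsilon$). Then the UCFLP has a*
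$$\left(\tfrac{21}{4}(1+\epsilon)+2\alpha,\ \max\{\beta,1+\epsilon\}\right)\text{-approximation}$$
*algorithm that calls $\mathcal A$ once and otherwise runs in polynomial time. In particular, the cost ratio is at most $\eta(1+\epsilon)\alpha$ with $\eta=29/4$.*

This contains Theorem 1 of [7], whose proof gives the larger ratio $5+4\epsilon+(6+4\epsilon)\alpha$. Theorems 2 and 3 of [7] also follow, with better constants.

**Theorem 2** *The UCFLP has a polynomial time $(8.875,\frac32)$-approximation algorithm.*

**Theorem 3** *The UCFLP has a polynomial time $(19,\frac43)$-approximation algorithm.*

The algorithm of [7] assigns the large clients, subtracts their loads from the capacities, and solves a splittable problem for the small clients. The subtraction makes the capacities non-uniform, so the algorithm of [5] is invoked. A minimum cut argument in an auxiliary network shows that the residual instance has a cheap solution. We make two simplifications.

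First, we solve the splittable problem on the *original* instance and subtract the large clients *afterwards*. Non-uniform capacities never arise, and the subtraction is a single flow decomposition (Lemma 1). If one cites a splittable algorithm and a rounding theorem, as [7] does, the entire proof is Lemma 1 and a few lines of accounting.

Second, those two citations can be removed as well. The rounding takes one paragraph to prove (Lemma 2). Applied to facilities in place of clients, it also gives a short analysis of local search for uniform capacities, with no division into heavy and light facilities (Lemma 3). We have not seen this use of the rounding elsewhere.

The other ingredients are known. The separation of large and small clients and the final rounding step follow [7], and the statement of our Lemma 1 is a fractional variant of Lemma 1 and Remark 1 there. Lemma 2 is a special case of the theorem of Shmoys and Tardos [16], proved by the cycle-and-path method of [1, 11]. The local search algorithm, its service cost bound, the comparison of two solutions along paths, and the idea of closing a facility by making room at a nearby one come from [8, 14].

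We assume that all numbers are rational and that instances are feasible. For an assignment $\phi$ of some or all clients, let
$$c_s(\phi)=\sum_j d_jc_{\phi(j)j},\qquad c_f(\phi)=\sum_{i:\,\ell_i(\phi)>0}\max\{1,\ell_i(\phi)\}\,f_i,\qquad c(\phi)=c_s(\phi)+c_f(\phi).$$
We write $\phi^*$ for an optimal feasible assignment and $f(I)$ for $\sum_{i\in I}f_i$.

A *fractional assignment* of $J\subseteq C$ is a vector $x\ge0$ with $\sum_i x_{ij}=d_j$ for $j\in J$ and $x_{ij}=0$ for $j\notin J$. Its loads are $\ell_i(x)=\sum_jx_{ij}$ and its service cost is $c_s(x)=\sum_{i,j}c_{ij}x_{ij}$. Ordinary assignments are a special case. A *splittable solution* $(I,x)$ consists of a set $I\subseteq F$ and a fractional assignment $x$ of $C$ whose loads are at most 1 on $I$ and zero elsewhere. Its cost is $f(I)+c_s(x)$.

Section 2 proves Theorem 1, Sect. 3 proves Theorems 2 and 3, and Sect. 4 concludes.

## 2 Reduction to the Restricted UCFLP

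Call the clients in $L=\{j:d_j>\epsilon\}$ *large* and those in $S=C\setminus L$ *small*. We compute, independently, an assignment of the large clients and a splittable solution for all clients. We then subtract the first from the second and round what remains.

**Algorithm 1** Reduction from the UCFLP to the RUCFLP($\epsilon$)

1. Run $\mathcal A$ on the clients in $L$ to obtain $\phi_L$.
2. Compute a splittable solution $(I,x)$ for all of $C$, using opening costs $(1+\epsilon)f_i$ (Lemma 3).
3. From $x$ and $\phi_L$, compute a fractional assignment $x'$ of $S$ (Lemma 1).
4. Round $x'$ to an assignment $\phi_S$ (Lemma 2). Return the union $\phi$ of $\phi_L$ and $\phi_S$.

We use two textbook facts [3].

* *Transportation.* Minimum cost transportation problems, including bipartite matching, are solvable in polynomial time. If supplies and capacities are integers, the optimum found can be taken to be integral.
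* *Flow decomposition.* Any nonnegative flow on the arcs of a directed graph can be written, in polynomial time, as a sum of flows on cycles and paths. Each path starts at a node of positive net outflow and ends at a node of negative net outflow.

For fractional assignments $z$ and $x$, the *flow from $z$ to $x$* carries $z_{ij}$ on the arc $i\to j$ and $x_{ij}$ on the arc $j\to i$, for all $i\in F$ and $j\in C$. Its cost under $c$ is $c_s(z)+c_s(x)$, and its net outflow at facility $i$ is $\ell_i(z)-\ell_i(x)$.

**Lemma 1** *Given fractional assignments $x$ of $C$ and $z$ of any subset $L\subseteq C$, one can find in polynomial time a fractional assignment $x'$ of $C\setminus L$ such that*
$$c_s(x')\le c_s(x)+c_s(z)\qquad\text{and}\qquad \ell_i(x')\le\max\{0,\ell_i(x)-\ell_i(z)\}\quad\text{for all } i\in F.$$

*Proof* Decompose the flow from $z$ to $x$, and let $x'_{ij}$ be the amount on paths that start at client $j$ and end at facility $i$. The net outflow at client $j$ is 0 if $j\in L$ and $d_j$ otherwise. Hence all paths end at facilities, and $x'$ is a fractional assignment of $C\setminus L$. The paths ending at $i$ carry $\max\{0,\ell_i(x)-\ell_i(z)\}$ in total, which gives the load bound. Every path from $j$ to $i$ has length at least $c_{ij}$, which gives the cost bound. □

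**Lemma 2** *Let $x$ be a fractional assignment of clients whose demands are at most $D$. One can find in polynomial time an assignment $\phi$ of these clients that uses only pairs with $x_{ij}>0$ and satisfies $c_s(\phi)\le c_s(x)$ and $\ell_i(\phi)\le\ell_i(x)+D$ for all $i$.*

*Proof* Consider the bipartite graph of pairs $ij$ with $0<x_{ij}<d_j$. No client is a leaf. So, while the graph has an edge, it contains an even cycle or a path between two facilities that are leaves. Alternately add and subtract a common amount along this cycle or path, in a direction that does not increase the cost, until some $x_{ij}$ on it reaches 0 or $d_j$. Every client remains fully assigned and the graph loses an edge. After at most $|F||C|$ rounds we have an assignment. The load of a facility changes only while it is a leaf. Once it has become a leaf, only one of its variables $x_{ij}$ can still change, so its load grows by at most $d_j\le D$ in total. □

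The third lemma is proved in Sect. 2.1.

**Lemma 3** *A splittable solution of cost at most $\frac{21}{4}$ times the minimum can be found in polynomial time.*

*Proof of Theorem 1* Suppose that facility $i$ receives a small client in Algorithm 1. Then $\ell_i(x')>0$, so Lemma 1 gives $\ell_i(\phi_L)+\ell_i(x')\le\ell_i(x)\le1$, and $i\in I$. By Lemma 2 the final load of $i$ is at most $1+\epsilon$, so it is charged at most $(1+\epsilon)f_i$. Every other facility has the same load and charge as in $\phi_L$. Thus all loads are at most $\max\{\beta,1+\epsilon\}$, and
$$c_f(\phi)\le(1+\epsilon)f(I)+c_f(\phi_L).$$
The same two lemmas give $c_s(\phi)\le c_s(x)+2c_s(\phi_L)$. Since $\phi^*$ defines a splittable solution, Lemma 3 bounds $c_s(x)+(1+\epsilon)f(I)$, and we obtain
$$c(\phi)\le\tfrac{21}{4}\bigl(c_s(\phi^*)+(1+\epsilon)c_f(\phi^*)\bigr)+2c_s(\phi_L)+c_f(\phi_L).\tag{1}$$
The restriction of $\phi^*$ to $L$ is feasible for the instance in Step 1, so $c(\phi_L)\le\alpha\,c(\phi^*)$. The theorem follows. □

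### 2.1 The Splittable Problem

Let $m=|F|$. For $I\subseteq F$, let $\Phi(I)$ be the least cost of a splittable solution $(I,x)$, or $\infty$ if there is none. Computing $\Phi(I)$ is a transportation problem.

Start with $I=F$. As long as adding one facility, deleting one, or swapping one for another lowers $\Phi$ by more than $\Phi(I)/(100m)$, make such a move. Each move multiplies $\Phi$ by less than $1-1/(100m)$, and all finite values of $\Phi$ are rationals of polynomial length. The search therefore stops in polynomial time.

Let $(I,x)$ be the final solution and put $\gamma=\Phi(I)/(100m)$, so that no move saves more than $\gamma$. Let $(I^*,x^*)$ be an optimal splittable solution, of cost $\Phi^*$, and put
$$K=I\setminus I^*,\qquad B=I^*\setminus I.$$
Fix a decomposition of the flow from $x$ to $x^*$. Clients have net outflow zero, so every path starts at a facility with $\ell_i(x)>\ell_i(x^*)$ and ends at a facility with $\ell_i(x)<\ell_i(x^*)$. In particular, every path ends in $I^*$.

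**Claim 1** $c_s(x)\le\Phi^*+m\gamma$.

*Proof* To *apply* a family of the paths and cycles to $x$, decrease each $x_{ij}$ by the family's flow on $i\to j$ and increase it by the family's flow on $j\to i$. The result is a fractional assignment of $C$. Its load at $i$ lies between $\ell_i(x)$ and $\ell_i(x^*)$, and so is at most 1. A facility outside $I$ receives load only if a path of the family ends there.

For each $o\in B$, take the family of paths ending at $o$. Applying it gives a solution on $I\cup\{o\}$, so it lowers the service cost by at most $f_o+\gamma$. The remaining paths and the cycles form one more family. Applying it gives a solution on $I$, so it does not lower the service cost. The decreases for all these families add up to $c_s(x)-c_s(x^*)$, which is therefore at most $f(B)+m\gamma$. □

**Claim 2** $f(I)\le2\Phi^*+2c_s(x)+m\gamma$.

*Proof* We construct one move closing each $i\in K$. Every move is made separately from $(I,x)$. By the triangle inequality, shifting a unit of demand from facility $i$ to facility $i'$ costs at most $c_{ii'}$.

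For $i\in K$ and $o\in I^*$, let $y_{io}$ be the amount on paths from $i$ to $o$. Then
$$\sum_o y_{io}=\ell_i(x),\qquad \sum_i y_{io}\le1-\ell_o(x),\qquad \sum_{i,o}y_{io}c_{io}\le c_s(x)+c_s(x^*).\tag{2}$$
Put
$$r_i=\sum_{o\in B}y_{io}\le1,\qquad t_i=\sum_{o\in I\cap I^*}y_{io}c_{io}.$$
The *reserve* of $i$ consists of the $1-\ell_i(x)$ unused units of capacity at $i$, together with $y_{io}$ unused units at each $o\in I\cap I^*$. By (2), the reserves can be chosen disjoint. The reserve of $i$ has size $1-r_i$, and filling it with demand located at $i$ costs at most $t_i$.

The move closing $i$ begins by shifting $y_{io}$ units into its reserve at each $o\in I\cap I^*$. This costs at most $t_i$ and leaves a *remainder* of $r_i$ units to be placed.

Regard each $i\in K$ with $r_i>0$ as a client of demand $r_i$. Then $y$ assigns these clients fractionally to $B$, with loads at most 1. Lemma 2 with $D=1$ rounds this to an assignment $\sigma$ to $B$ with loads at most 2. Put $e_i=r_ic_{i\sigma(i)}$, with $e_i=0$ if $r_i=0$. By Lemma 2 and (2),
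$$\sum_{i\in K}(t_i+e_i)\le c_s(x)+c_s(x^*).\tag{3}$$

If $r_i=0$, deleting $i$ shows that $f_i\le t_i+\gamma$. For the other facilities, fix $o\in B$ and let $G=\sigma^{-1}(o)$. Call the two members of $G$ nearest to $o$ its *leaders*; if $|G|\le2$, all members are leaders. We swap a leader $i$ for $o$ and send its remainder to $o$. This shows that
$$f_i\le f_o+t_i+e_i+\gamma.\tag{4}$$

Suppose that $G$ has members besides its leaders $a$ and $b$. Since $\sum_{i\in G}r_i\le2$,
$$\sum_{i\in G\setminus\{a,b\}}r_i\le(1-r_a)+(1-r_b).$$
So the reserves of $a$ and $b$ contain disjoint shares, one of size $r_i$ for each non-leader $i\in G$. We delete such an $i$ and send its remainder to its share, going through $a$ for the part in the reserve of $a$, and through $b$ for the rest. These reserves lie at $a$, $b$ and facilities of $I\cap I^*$, all of which stay open.

Reaching the leaders costs at most $2e_i$, because $c_{ia},c_{ib}\le2c_{io}$. Let $q_i$ be the cost of continuing from the leaders to the share. Then
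$$f_i\le t_i+2e_i+q_i+\gamma.\tag{5}$$
As the shares are disjoint, the $q_i$ sum to at most $t_a+t_b$.

Adding (4) for the leaders and (5) for any non-leaders gives
$$f(G)\le2f_o+\sum_{i\in G}(2t_i+2e_i+\gamma).$$
Now sum over $o\in B$, include the facilities with $r_i=0$, and use (3):
$$f(K)\le2f(B)+2c_s(x)+2c_s(x^*)+m\gamma.$$
Adding $f(I\cap I^*)$ to both sides proves the claim. □

*Proof of Lemma 3* By Claims 2 and 1,
$$\Phi(I)=f(I)+c_s(x)\le2\Phi^*+3c_s(x)+m\gamma\le5\Phi^*+4m\gamma=5\Phi^*+\tfrac1{25}\Phi(I).$$
Hence $\Phi(I)\le\frac{125}{24}\Phi^*\le\frac{21}{4}\Phi^*$. □

This completes the proof of Theorem 1.

## 3 The RUCFLP($\frac12$) and RUCFLP($\frac13$)

As observed in [7], the RUCFLP($\frac12$) is a matching problem. We choose the weights to suit (1).

*Proof of Theorem 2* Run Algorithm 1 with $\epsilon=\frac12$. Take for $\phi_L$ a minimum weight matching of all of $L$ into $F$, with weights $2d_jc_{ij}+f_i$. Its loads are at most 1. No two large clients share a facility in $\phi^*$, so $\phi^*$ also induces such a matching, and
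$$2c_s(\phi_L)+c_f(\phi_L)\le2c_s(\phi^*)+c_f(\phi^*).$$
The derivation of (1) applies to any $\phi_L$. It gives loads at most $\frac32$ and
$$c(\phi)\le\tfrac{29}{4}c_s(\phi^*)+\tfrac{71}{8}c_f(\phi^*)\le8.875\,c(\phi^*).\qquad\square$$

For the RUCFLP($\frac13$) we keep two ideas of [7]: absorb the opening costs into the metric, and match the biggest clients before assigning the rest. Since a violation of $\frac43$ is allowed anyway, we can round the demands to two values. Lemma 1 then replaces the separate exchange argument of [7].

**Lemma 4** *The RUCFLP($\frac13$) has a polynomial time $(6,\frac43)$-approximation algorithm.*

*Proof* Let $H=\{j:d_j>\frac23\}$. Put $d'_j=1$ for $j\in H$ and $d'_j=\frac12$ otherwise, so that
$$\tfrac23d'_j\le d_j\le\tfrac43d'_j.$$
Put $g_i=\frac32f_i$ for facilities and $g_j=0$ for clients, and define the metric $c'_{uv}=c_{uv}+g_u+g_v$ for $u\ne v$. Let $w$ denote service cost with respect to $d'$ and $c'$. In $\phi^*$, each facility serves either one client of $H$ alone or at most two other clients. So its loads under $d'$ are at most 1, and $w(\phi^*)\le\frac32c(\phi^*)$.

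Compute a matching $\psi_H$ of $H$ into $F$ that minimizes $w$. Then $w(\psi_H)\le w(\phi^*)$. Next assign the other clients to the unmatched facilities, at most two to each, again minimizing $w$. Lemma 1, applied to $\phi^*$ and $\psi_H$ under $d'$ and $c'$, shows that this transportation problem has a fractional solution of cost at most $w(\phi^*)+w(\psi_H)$. Measured in units of $\frac12$, its supplies and capacities are integers, so it has an integral solution of no greater cost. The combined assignment $\psi$ therefore satisfies
$$w(\psi)\le3w(\phi^*)\le\tfrac92c(\phi^*).$$

A facility $i$ used by $\psi$ has a load $\lambda\in\{\frac12,1\}$ under $d'$, so its true load is at most $\frac43\lambda\le\frac43$. It is charged at most $\max\{1,\frac43\lambda\}f_i\le2\lambda f_i$, which is $\frac43$ times its contribution $\lambda g_i$ to $w(\psi)$. Together with $d_j\le\frac43d'_j$, this gives $c(\psi)\le\frac43w(\psi)\le6c(\phi^*)$. □

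*Proof of Theorem 3* Apply Theorem 1 with $\epsilon=\frac13$ and the algorithm of Lemma 4. The violation is $\frac43$ and the cost ratio is $\frac{21}{4}\cdot\frac43+2\cdot6=19$. □

## 4 Discussion

We proved the reduction of [7], and its two applications to general metrics, from flow decomposition and the transportation problem. We have not revisited the Euclidean approximation scheme of [7], which does not use the reduction. Lemma 4 suffices for Theorem 3, but unlike the $(21,1)$-approximation of [7] for the RUCFLP($\frac13$), it may exceed the capacities.

The analysis in Sect. 2.1 aims at brevity and is weaker than the tight one in [2]. Any $\rho$-approximation for the uniform splittable problem can replace it, and the ratio in Theorem 1 then becomes $(1+\epsilon)\rho+2\alpha$. We do not settle the question raised in [7] of whether the RUCFLP($\epsilon$) has a constant factor approximation with violation $1+\epsilon$ for every fixed $\epsilon>0$.
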